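\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1in,right=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\SI}{\mathcal{I}}
\newcommand{\SJ}{\mathcal{J}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bw}{\boldsymbol{w}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\begin{center}
{\LARGE\textbf{Pricing Sub-Optimal Matchings\\[4pt] One Pair at a Time}}
\bigskip

Claude. Autonomous unpublished manuscript
\end{center}
\medskip

\begin{abstract}
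\noindent In an assignment game, no prices can make a sub-optimal matching stable. Martinez, Garrido-Lucero, and Grandi determined how close one can come: when generated utilities are non-negative and not all zero, the stability index of an allocation is at most the optimality ratio of its matching, and every matching has individually rational prices that attain this bound. Their proof uses linear programming duality twice and then repairs the prices. This article gives a short proof from the definitions. The matched pairs are priced one after another, and the only fact needed is that a bipartite multigraph of maximum degree two splits into two matchings.
\end{abstract}

\section{Introduction}

In the assignment game of Shapley and Shubik \cite{SS}, each buyer wants one house, each seller owns one, and the price of a sale decides how the two parties share its surplus. A matching can be priced so that nobody wishes to deviate exactly when it maximizes social welfare. For any other matching, such as one built by an online algorithm, the question becomes how small the incentive to deviate can be made.

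Martinez, Garrido-Lucero, and Grandi \cite[Theorem 3.6]{MGG} gave the answer. Whatever the prices, the whole market can gain the optimality gap by rematching, and there are individually rational prices under which no coalition can gain more. In their terminology, the best stability index of a matching equals its optimality ratio.
\medskip

\noindent\textbf{Contributions}. This article reproves their theorem in full, under their standing assumptions that generated utilities are non-negative and that the optimal welfare, by which both metrics are normalized, is positive.
\smallskip

\noindent$\bullet$ We show that any non-negative entry of a real matrix can be split into two non-negative shares such that subtracting one from its row and the other from its column lowers the maximum weight of a matching by at least that entry (Lemma \ref{lem:split}).
\smallskip

\noindent$\bullet$ We obtain the theorem by applying this once to each matched pair (Theorem \ref{thm:main}). The shares are the agents' utilities, so individual rationality holds by construction. No linear program, min-max theorem, or compactness argument is involved, and the existence of stable allocations comes out as a special case.
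\medskip

\noindent\textbf{Related work}. The only earlier proof of the theorem that we know of is the one in \cite{MGG}. It first reduces to perfect matchings. It then expresses instability as a minimum subsidy, using a result of Jagadeesan et al.\ \cite[Proposition 4.2]{JWWJS} that rests on duality and on the integrality of the matching polytope. Next, it dualizes a second linear program, in which the prices are variables, and transforms the dual into the assignment program. Finally, a separate lemma makes the prices individually rational without increasing instability. None of these steps is needed here.

Our ingredients come from classical matching theory. Subtracting constants from rows and columns goes back to Egerv\'ary \cite{Eg} and Kuhn \cite{Ku}. Lemma \ref{lem:split} is a weighted form of the fact that every edge of a bipartite graph has an endpoint covered by all maximum matchings, which drives de Caen's proof of K\H{o}nig's theorem \cite{dC}; see also Seb\H{o} \cite[Section 1.3]{Se}. Inequality \eqref{eq:two} below is known, as it follows from Shapley's theorem that agents on opposite sides are complements \cite{Sh}. We prove it by the edge-coloring argument that Scheidweiler and Triesch \cite[Theorem 1.4 and Remark 1.5]{ST} use for K\H{o}nig's theorem in balanced hypergraphs, where integer weights are lowered by one unit at a time. What we add is the observation that this inequality lets us distribute the entire surplus of an arbitrary pair in one step, whether or not the pair belongs to an optimal matching.
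\medskip

\noindent\textbf{Outline}. Section \ref{sec:game} fixes the notation. Section \ref{sec:main} proves the theorem and recalls its link with the approximate core. Section \ref{sec:end} contains closing comments.

\section{The Assignment Game}\label{sec:game}

We work in the model of \cite{MGG}. There are finite sets $B$ of buyers and $S$ of sellers. The house of seller $j$ is worth $c_j>0$ to her and $h_{i,j}$ to buyer $i$. The utility generated by the pair $(i,j)$ is $a_{i,j}:=h_{i,j}-c_j$, and is assumed non-negative. We write $\ba$ for the matrix of these values, with a row for each buyer and a column for each seller.

\begin{definition}
A \textbf{matching} is a possibly empty set of pairs in $B\times S$, no two of which share an agent. For a matrix $\bw\in\mathbb{R}^{B\times S}$, with entries of any sign, the \textbf{weight} of a matching $M$ is $\bw(M):=\sum_{(i,j)\in M}w_{i,j}$, and $\opt(\bw)$ is the largest weight of a matching.
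\end{definition}

\begin{definition}
An \textbf{allocation} $(\mu,\bp)$ consists of a matching $\mu$ and prices $\bp\in\mathbb{R}_+^S$, with $p_j=c_j$ for every unmatched seller $j$. The \textbf{utilities} of a matched pair $(i,j)\in\mu$ are
\[
u_i:=h_{i,j}-p_j\qquad\text{and}\qquad v_j:=p_j-c_j,
\]
and unmatched agents have utility $0$. The allocation is \textbf{individually rational} if all utilities are non-negative. It is \textbf{stable} if, in addition, $u_i+v_j\geq a_{i,j}$ for all $(i,j)\in B\times S$.
\end{definition}

The utilities of all agents add up to the \textbf{social welfare} $\SW(\mu):=\ba(\mu)$. We abbreviate $\opt:=\opt(\ba)$ and assume $\opt>0$, so that the ratios below are defined.

\section{Pricing and Stability}\label{sec:main}

This section compares the stability of an allocation with the quality of its matching, which is measured by the \textbf{optimality ratio} $\lambda(\mu):=\SW(\mu)/\opt$.

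\subsection{Stability Index}

Instability is the most that a coalition can gain by leaving the allocation and trading internally.

\begin{definition}[\cite{JWWJS,MGG}]
The \textbf{subset instability} of an allocation $(\mu,\bp)$ is
\begin{equation}\label{eq:def}
\SI(\mu,\bp):=\max_{B',S',M}\Bigl\{\ba(M)-\sum_{i\in B'}u_i-\sum_{j\in S'}v_j\Bigr\},
\end{equation}
where $B'\subseteq B$, $S'\subseteq S$, and $M\subseteq B'\times S'$ is a matching. Its \textbf{stability index} is $\SJ(\mu,\bp):=1-\SI(\mu,\bp)/\opt$.
\end{definition}

Define the \textbf{residual matrix} $\br$ of an allocation by $r_{i,j}:=a_{i,j}-u_i-v_j$. The expression in braces is $\br(M)$ minus the utilities of the agents of $B'\cup S'$ whom $M$ leaves unmatched. Hence,
\begin{equation}\label{eq:residual}
\SI(\mu,\bp)\leq\opt(\br)\qquad\text{whenever $(\mu,\bp)$ is individually rational.}
\end{equation}
We therefore look for utilities that make $\opt(\br)$ small. The next lemma handles one pair.

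\begin{lemma}\label{lem:split}
Let $\bw\in\mathbb{R}^{B\times S}$ and let $(i,j)$ be a pair with $w_{i,j}\geq0$. There are $s,t\geq0$ with $s+t=w_{i,j}$ such that the matrix $\bw'$, obtained from $\bw$ by subtracting $s$ throughout row $i$ and then $t$ throughout column $j$, satisfies
\[
\opt(\bw')\leq\opt(\bw)-w_{i,j}.
\]
\end{lemma}

\begin{proof}
Write $W:=\opt(\bw)$. Let $P$ be a heaviest matching among those that leave $i$ unmatched, and $Q$ a heaviest one among those that leave $j$ unmatched. The edges of $P$, the edges of $Q$, and the edge $(i,j)$, taken with multiplicity, form a bipartite multigraph in which every degree is at most two. Its components are paths and even cycles, so coloring the edges alternately splits it into two matchings. Thus,
\begin{equation}\label{eq:two}
\bw(P)+\bw(Q)+w_{i,j}\leq 2W.
\end{equation}
In other words, the non-negative numbers $W-\bw(P)$ and $W-\bw(Q)$ add up to at least $w_{i,j}$. Setting $t:=\min\{w_{i,j},\,W-\bw(Q)\}$ and $s:=w_{i,j}-t$, we get
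\[
0\leq s\leq W-\bw(P)\qquad\text{and}\qquad 0\leq t\leq W-\bw(Q).
\]
Now let $M$ be any matching. Then,
\[
\bw'(M)=
\begin{cases}
\bw(M)-s-t & \text{if $M$ covers both $i$ and $j$,}\\
\bw(M)-t\ \leq\ \bw(P)-t & \text{if $M$ covers $j$ but not $i$,}\\
\bw(M)-s\ \leq\ \bw(Q)-s & \text{if $M$ covers $i$ but not $j$,}\\
\bw(M\cup\{(i,j)\})-s-t & \text{if $M$ covers neither.}
\end{cases}
\]
In each case, $\bw'(M)\leq W-s-t$.
\end{proof}

Repeating this step along a matching gives the result of Martinez, Garrido-Lucero, and Grandi.

\begin{theorem}[{\cite[Theorem 3.6]{MGG}}]\label{thm:main}
Consider an assignment game with $\ba\geq0$ and $\opt>0$. Every allocation $(\mu,\bp)$ satisfies $\SJ(\mu,\bp)\leq\lambda(\mu)$. Every matching $\mu$ admits prices $\bp\in\mathbb{R}_+^S$ for which $(\mu,\bp)$ is individually rational and $\SJ(\mu,\bp)=\lambda(\mu)$.
\end{theorem}

\begin{proof}
Taking the whole market and an optimal matching in \eqref{eq:def} gives $\SI(\mu,\bp)\geq\opt-\SW(\mu)$, which is the first claim.

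For the second, start from $\bw=\ba$ and go through the pairs $(i,j)\in\mu$ in any order. The pairs are disjoint, so $w_{i,j}$ still equals $a_{i,j}\geq0$ when the turn of $(i,j)$ comes. Apply Lemma \ref{lem:split}, replace $\bw$ by $\bw'$, and set $p_j:=c_j+t$, so that $u_i=s$ and $v_j=t$. Together with $p_j:=c_j$ for unmatched sellers, this defines an individually rational allocation whose residual matrix $\br$ is the final $\bw$. By \eqref{eq:residual} and the lemma,
\[
\SI(\mu,\bp)\leq\opt(\br)\leq\opt-\sum_{(i,j)\in\mu}a_{i,j}=\opt-\SW(\mu).
\]
This says $\SJ(\mu,\bp)\geq\lambda(\mu)$, and equality follows from the first claim.
\end{proof}

\begin{example}
Take two buyers, two sellers, the matrix $\ba$ below, and the diagonal matching $\mu$, so that $\SW(\mu)=7$ and $\opt=9$. The construction runs as follows:
\[
\ba=\begin{pmatrix}6&7\\2&1\end{pmatrix}
\xrightarrow[\ s=4,\ t=2\ ]{\text{pair }(1,1)}
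\begin{pmatrix}0&3\\0&1\end{pmatrix}
\xrightarrow[\ s=0,\ t=1\ ]{\text{pair }(2,2)}
\begin{pmatrix}0&2\\0&0\end{pmatrix}=\br.
\]
The maximum weight drops from $9$ to $3$ to $2$, and $\SJ(\mu,\bp)=\frac79=\lambda(\mu)$.
\end{example}

\begin{remark}
If $\mu$ is optimal, Theorem \ref{thm:main} gives $\SI(\mu,\bp)=0$, and the coalitions of one buyer and one seller show that $(\mu,\bp)$ is stable. So the proof above also establishes the existence theorem of Shapley and Shubik \cite{SS}: there are $\alpha\in\mathbb{R}_+^B$ and $\beta\in\mathbb{R}_+^S$, with total sum $\opt$, such that $\alpha_i+\beta_j\geq a_{i,j}$ for all $(i,j)$.

Conversely, a reader who grants that theorem can skip Lemma \ref{lem:split}. For each $(i,j)\in\mu$, choose the price so that $v_j=\min\{a_{i,j},\beta_j\}$. Then $0\leq u\leq\alpha$ and $0\leq v\leq\beta$, so the expression in braces in \eqref{eq:def} is at most
\[
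\sum_{i\in B'}(\alpha_i-u_i)+\sum_{j\in S'}(\beta_j-v_j)
\leq\sum_{i\in B}(\alpha_i-u_i)+\sum_{j\in S}(\beta_j-v_j)=\opt-\SW(\mu).
\]
This shortcut leaves the real work to the quoted theorem, which is why our proof does not take it.
\end{remark}

\subsection{Approximate Core}

In \cite{MGG}, the stability index is also bounded from below. We include their argument for completeness, since it reduces to one line in terms of the residual matrix. For $\kappa\in[0,1]$, an allocation is in the \textbf{$\kappa$-approximate core} if it is individually rational and $u_i+v_j\geq\kappa\,a_{i,j}$ for all $(i,j)\in B\times S$.

\begin{proposition}[{\cite[Proposition 3.9 and Equation (3)]{MGG}}]
If $\ba\geq0$ and $\opt>0$, every allocation $(\mu,\bp)$ in the $\kappa$-approximate core satisfies $\kappa\leq\SJ(\mu,\bp)\leq\lambda(\mu)$.
\end{proposition}

\begin{proof}
We have $\br\leq(1-\kappa)\ba$ entrywise, so \eqref{eq:residual} gives $\SI(\mu,\bp)\leq(1-\kappa)\opt$, which is the first inequality. The second is part of Theorem \ref{thm:main}.
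\end{proof}

\section{Conclusions}\label{sec:end}

The most stable prices for a given matching follow from a simple rule. Each seller in turn receives her marginal contribution to the current residual market, capped at the utility her pair generates, and her buyer receives the rest. The rule only adds, subtracts, and compares, so integer valuations give integer prices. It does not look at the pairs that will be matched later, but it does need the whole matrix $\ba$. It is therefore not a pricing algorithm for the online models of \cite{MGG}, where that matrix is revealed gradually.

\end{document}
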